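# RIPEN: Distributed Nonconvex Optimization with Heterogeneous Data, Random Response Times, and Near-Optimal Time Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $\mathcal O(\log n)$, the wall-clock time needed to find an $\varepsilon$-stationary point of an average of $n$ different smooth nonconvex functions, when the worker holding each function answers after a random time. Every worker may have its own response-time distribution, known to the server. These distributions are arbitrary if jobs can be cancelled, and light-tailed otherwise. The upper bound is attained by a new method, RIPEN, and the lower bound holds for all randomized algorithms. For example, take exact gradients, exponential response times with mean $\mu$, and no cancellation. Existing guarantees give time $\mu L\Delta/\varepsilon^2$, whereas the optimal time is $\widetilde\Theta\left(\mu+\mu L\Delta/(\sqrt n\,\varepsilon^2)\right)$. Hence identical machines with random response times can be about $\sqrt n$ times faster than machines with constant response times of the same mean.

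## 1 Introduction

In federated and cluster training, the time a worker needs to answer a request varies from one request to the next. This variation is usually treated as a cost, since a synchronous step lasts as long as its slowest participant (Dutta et al., 2018).

Variation also produces unusually early answers. If all workers hold the same data, the server can step along any of them. With heterogeneous data, an early answer describes only one local function. Moreover, the workers that are free at a given moment are not a fresh random sample. Optimal time complexities are known for deterministic response times (Tyurin and Richtárik, 2023). To our knowledge, the question has remained open for heterogeneous data and random response times.

### 1.1 Problem formulation

We study
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$
where only worker $i\in[n]$ can access $f_i$, and $n\ge2$. A server starts at the origin and must output an *$\varepsilon$-solution*: a random point $\widehat x$ with $\mathrm E\|\nabla f(\widehat x)\|\le\varepsilon$.

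### 1.2 Gradient oracles

A *job* for worker $i$ is a pair of points $(x,y)$. Its *answer* is $(G_i(x;\xi),G_i(y;\xi))$, where $\xi$ is a fresh independent sample.

1. **Gradient Setting.** $G_i(x;\xi)=\nabla f_i(x)$.
2. **Stochastic Setting.** $\mathrm E_\xi[G_i(x;\xi)]=\nabla f_i(x)$.

### 1.3 Response times

Time is counted in ticks, which can be arbitrarily short. A worker runs one job at a time. The duration of a job of worker $i$, including communication, is a fresh copy of a random variable $X_i\in\{1,2,\dots\}\cup\{\infty\}$, independent of everything else. The server knows $F_i(a):=\mathrm P(X_i\le a)$, but learns a duration only when the answer arrives.

In each tick, the server first receives the answers that are due and then acts. Its own computation is free. We consider two models.

1. **Blocking Model.** Every job runs to completion.
2. **Cancellation Model.** The server may cancel a job, which frees the worker.

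### 1.4 Time complexity

The *time complexity* of a method is its worst-case expected time to output an $\varepsilon$-solution. It is governed by the following quantities.

**Definition 1.1.** The *rate* of worker $i$ at age $a\in\mathbb N$ is
$$\rho_i(a):=\frac{F_i(a)}{\mathrm E[X_i]}\ \ \text{(blocking)},\qquad \rho_i(a):=\max_{c\in[a]}\frac{F_i(c)}{\mathrm E[\min\{X_i,c\}]}\ \ \text{(cancellation)}.$$
For $k\in[n]$, let
$$t_k:=\min\Big\{a\in\mathbb N:\ a\sum_{i\in S}\rho_i(a)\ge1\ \text{ for all } S\subseteq[n],\ |S|=k\Big\},\qquad \tau_*:=\max_{k\in[n]}\sqrt{\frac kn}\;t_k .$$

Informally, $\rho_i(a)$ is how often worker $i$ can deliver answers that are at most $a$ ticks old. The number $t_k$ is the sustainable time per sequential step when only the $k$ least helpful workers are used. Note that $t_1\ge\dots\ge t_n\ge1$ and $t_1/\sqrt n\le\tau_*\le t_1$.

With $\Delta$, $L$ and $\sigma$ as in Section 5, the optimal time complexity turns out to be, up to a logarithm,
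$$T_*:=\tau_*\frac{L\Delta}{\varepsilon^2}+t_1\Big(1+\frac{\sigma^2}{n\varepsilon^2}+\frac{L\Delta\sigma}{n\varepsilon^3}\Big).\tag{1}$$

**Table 1: Gradient Setting.** The coefficient of $L\Delta/\varepsilon^2$ in the time complexity when $F_i(a)=1-e^{-(a/\mu)^\beta}$ for all $i$. The case $\beta=1$ is exponential. Logarithmic factors are omitted.

| Method | Blocking, $\beta=1$ | Blocking, $\beta=2$ | Cancellation, $\beta=1$ | Cancellation, $\beta=2$ |
|---|---|---|---|---|
| GD, Malenia SGD, Ringleader ASGD (a) | $\mu$ | $\mu$ | $\mu$ | $\mu$ |
| PAGE or DASHA with sampled workers (a) | $\mu$ | $\mu$ | $\mu$ | $\mu$ |
| PAGE on the earliest answers (b) | n/a | n/a | $\mu n^{-1/2}$ | $\mu n^{-1/3}$ |
| **RIPEN** (Thm. 6.1) | $\mu n^{-1/2}$ | $\mu n^{-1/3}$ | $\mu n^{-1/2}$ | $\mu n^{-1/2}$ |
| **Lower bound** (Thm. 6.2) | $\mu n^{-1/2}$ | $\mu n^{-1/3}$ | $\mu n^{-1/2}$ | $\mu n^{-1/2}$ |

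(a) Our evaluation of the known guarantees in this model. They use at least order $L\Delta/\varepsilon^2$ rounds that wait for workers chosen in advance.
(b) An adaptation that needs cancellation and identical distributions; see Section 6.4.

## 2 Related Work

**• Deterministic response times.** Tyurin and Richtárik (2023) found the optimal time complexities for fixed worker speeds. Their heterogeneous method, Malenia SGD, needs smoothness of $f$ only and hears from every worker in every round. Later work treats prescribed time-varying speeds (Tyurin, 2025) and asynchronous methods for heterogeneous data (Maranjyan and Richtárik, 2025; Mahran et al., 2026). Tyurin (2026) studies the gap between the homogeneous and heterogeneous settings. Freya PAGE (Tyurin et al., 2024) and Rennala MVR (Tovmasyan et al., 2026) add variance reduction, with all workers sampling the same data.

**• Random response times.** Dutta et al. (2018) compare error and runtime for several variants of SGD. The closest timing model to ours is that of MindFlayer SGD (Maranjyan et al., 2025), which restarts jobs that exceed a timeout. Begunov and Tyurin (2026) show that synchronous methods are nearly optimal in many regimes, including some with random times. In these works the workers share one objective.

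**• Variance reduction and reweighting.** Summing sampled gradient differences is the mechanism of SARAH, SPIDER and PAGE (Nguyen et al., 2017; Fang et al., 2018; Li et al., 2021). Our outer loop is the momentum estimator of Cutkosky and Orabona (2019). DASHA (Tyurin and Richtárik, 2022) treats random participation as unbiased compression of gradient differences, and bounds this noise separately from the sampling noise. Lemma C.3 uses the same split. Inverse-probability weights go back to Horvitz and Thompson (1952), and corrections by a known delay distribution appear in Vernade et al. (2017). The rate in the cancellation model is the restart rate of Luby et al. (1993).

## 3 Contributions

**• A near-optimal method.** RIPEN has time complexity $\mathcal O(T_*\log n)$. This holds for all worker-dependent distributions in the cancellation model, and for light-tailed ones in the blocking model. In both models, the gain over earlier guarantees can be polynomial in $n$ (Table 1).

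**• Unbiased estimates from busy workers.** Given the full history, a busy worker has probability zero of starting a job, so no importance weight can account for it. We make the iterates depend on only part of the history. Given that part, every worker is idle with probability at least $1/2$ at all times.

**• A matching lower bound.** Every randomized algorithm needs time $\Omega(T_*)$, up to an additive term of the order of one response time in the blocking model. For exponential times without cancellation, the leading term in the gradient setting is necessary even when $f_1=\dots=f_n$. Heterogeneity then costs at most a logarithmic factor.

## 4 Algorithm Description

RIPEN moves at constant speed and writes the current gradient as a sum of past gradient increments. A recent increment is estimated from a few fast answers. Each time its age doubles, the estimate is replaced by a more accurate one, built from slower and more numerous answers.

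**Levels.** Put
$$\tau:=\lceil\tau_*\rceil,\qquad J:=1+\lceil\log_4n\rceil,\qquad h:=Jt_1,\qquad \bar a:=2^{J-1}\tau .$$
For $j=0,\dots,J-1$, define
$$a_j:=2^j\tau,\qquad q_j:=\frac{a_j}{8J\bar a^2},\qquad A_j:=\{i\in[n]:\ \rho_i(a_j)\ge 8Jq_j\}.$$
For an age $a\ge\tau$, let $j(a)$ be the largest $j\le J-1$ with $a_j\le a$.

A level-$j$ job of worker $i$ has timeout $c_{ij}$. In the blocking model $c_{ij}=\infty$. In the cancellation model, $c_{ij}$ is a maximizer in the definition of $\rho_i(a_j)$. The launch probability is
$$p_{ij}:=\frac{q_j}{F_i(\min\{a_j,c_{ij}\})}\ \text{ if } i\in A_j,\qquad p_{ij}:=0\ \text{ otherwise}.$$
Lemma C.2 shows that $\sum_jp_{ij}\le1/8$.

**Hits.** A level-$j$ job is a *hit* if it is answered within $a_j$ ticks. Thus an idle worker in $A_j$ launches a level-$j$ hit with probability exactly $q_j$. Let $Z^s_{ij}\in\{0,1\}$ indicate that worker $i$ launches such a hit at tick $s$. The hit provides
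$$D_i^s:=G_i(x^{s+1};\xi_i^s)-G_i(x^s;\xi_i^s).$$
The estimator ignores all other jobs, including the fact that they were launched.

**Weights.** For a worker that is idle at tick $0$ and follows Line 8 below, let
$$\pi_i(m):=\mathrm P(\text{idle at tick } m\mid\text{no hit arrives at ticks }1,\dots,m).$$
Idleness is evaluated just before the launches of that tick. These numbers do not depend on the functions, and can be tabulated in advance. We set $\pi_i^s:=\pi_i(s-u)$, where $u\le s$ is the arrival tick of the latest hit of worker $i$ in the current round, or $u=0$ if there is none.

**Polls.** A *poll* gives the same job to all workers and waits for all $n$ answers. In the cancellation model, worker $i$ is restarted every $c_i$ ticks until it answers, where $c_i$ is a maximizer in the definition of $\rho_i(t_1)$.

**Algorithm 1 (RIPEN)**

1. **Input:** $y^0=0$, stepsize $\gamma>0$, batch size $B$, number of rounds $R$.
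2. Run $B$ polls at $y^0$. Let $v^0$ be the average of the $nB$ stochastic gradients.
3. **For** $r=0,\dots,R-1$, set $x^0=y^r$ and run Lines 4–10.
4. &emsp;**For** ticks $t=0,\dots,h-1$, run Lines 5–8.
5. &emsp;&emsp;Receive answers, and cancel the jobs that have reached their timeout.
6. &emsp;&emsp;$\displaystyle g^t=v^r+\frac1n\sum_{i=1}^n\sum_{s=0}^{t-\tau}\frac{Z^s_{i,j(t-s)}}{q_{j(t-s)}\,\pi_i^s}\,D_i^s$.
7. &emsp;&emsp;$x^{t+1}=x^t-\gamma g^t/\|g^t\|$, with no move if $g^t=0$.
8. &emsp;&emsp;Independently for each idle worker $i$, launch the job $(x^{t+1},x^t)$ at level $j$ with probability $p_{ij}$, and no job with probability $1-\sum_jp_{ij}$.
9. &emsp;Set $y^{r+1}=x^h$. Cancel the running jobs or, in the blocking model, wait for them.
10. &emsp;Poll at $(y^{r+1},y^r)$ and set $v^{r+1}=\frac1n\sum_{i}\big[G_i(y^{r+1};\xi_i)+(1-\frac1B)(v^r-G_i(y^r;\xi_i))\big]$.
11. **Output:** one of the $Rh$ points $x^t$, $t<h$, chosen uniformly.

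Line 6 can be computed at tick $t$, because a hit launched at tick $s$ with level $j(t-s)$ arrives by tick $s+a_{j(t-s)}\le t$.

## 5 Assumptions

**Assumption 5.1.** The functions $f_i$ are differentiable, and $f(0)-\inf f\le\Delta$.

**Assumption 5.2.** For all $x,y\in\mathbb R^d$,
$$\frac1n\sum_{i=1}^n\mathrm E_\xi\|G_i(x;\xi)-G_i(y;\xi)\|^2\le L^2\|x-y\|^2 .$$

By Jensen's inequality, the same bound holds for the exact gradients, and $f$ is $L$-smooth. We assume no similarity between the functions $f_i$.

**Assumption 5.3.** For all $x\in\mathbb R^d$, we have $\frac1n\sum_{i}\mathrm E_\xi\|G_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

The last assumption concerns the response times.

**Assumption 5.4.** In the cancellation model, $\mathrm P(X_i<\infty)>0$ for all $i$, and we put $\kappa:=2$ and $\nu:=0$. In the blocking model, the means are finite and there is $\kappa\ge1$ such that
$$\mathrm E[X_i-y\mid X_i>y]\le\nu:=\kappa\max_{l\in[n]}\mathrm E[X_l]$$
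for all $i$ and all integers $y\ge0$ with $\mathrm P(X_i>y)>0$.

The blocking condition holds with $\kappa=1$ whenever the hazard rates are nondecreasing. This includes constant, uniform, geometric and shifted geometric times.

## 6 Theoretical Convergence Rates

The results cover both oracles, with $\sigma=0$ in the gradient setting. All proofs are in Appendix C.

### 6.1 Upper Bound (RIPEN)

**Theorem 6.1.** *Suppose that Assumptions 5.1–5.4 hold. Take*
$$B=\max\Big\{1,\Big\lceil\frac{128\sigma^2}{n\varepsilon^2}\Big\rceil\Big\},\qquad \gamma=\frac{\varepsilon}{8LJ\big(16\tau+t_1\sqrt{2B/n}\big)},\qquad R=\Big\lceil\frac{4\Delta}{\gamma\varepsilon h}\Big\rceil .$$
*Then RIPEN returns an $\varepsilon$-solution in expected time $\mathcal O(\kappa\,T_*\log n)$.*

### 6.2 Lower Bound

**Theorem 6.2.** *Fix either model, distributions satisfying Assumption 5.4, and $\varepsilon^2\le L\Delta/8$. Suppose that a randomized algorithm returns an $\varepsilon$-solution in expected time at most $\bar T$ on every instance, of any dimension, that satisfies Assumptions 5.1–5.3. Then, for a universal constant $c>0$,*
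$$\bar T\ge c\,T_*-\nu .$$

Together, the two theorems give our main conclusion.

**Corollary 6.3.** *Let $\varepsilon^2\le L\Delta/8$. In the cancellation model, the minimax time complexity lies between $\Omega(T_*)$ and $\mathcal O(T_*\log n)$. The same holds in the blocking model if $\kappa=\mathcal O(1)$ and $T_*\ge2\nu/c$. The last condition holds for all small enough $\varepsilon$.*

### 6.3 Exponential and Weibull Times

We now evaluate (1) for a concrete family.

**Corollary 6.4.** *Let $F_i(a)=1-e^{-(a/\mu)^\beta}$ for all $i$, with fixed $\beta\ge1$ and $\mu\ge n$. Then $\kappa=\mathcal O(1)$ and*
$$T_*=\Theta\Big(\mu\Big[1+\frac{L\Delta}{n^{\alpha}\varepsilon^2}+\frac{\sigma^2}{n\varepsilon^2}+\frac{L\Delta\sigma}{n\varepsilon^3}\Big]\Big),$$
*where $\alpha=1/(\beta+1)$ in the blocking model and $\alpha=1/\max\{\beta,2\}$ in the cancellation model.*

The condition $\mu\ge n$ only says that the clock is fine enough. Constant response times $X_i\equiv\mu$ give $t_k=\mu$ for all $k$, and hence the same formula with $\alpha=0$. Randomness therefore helps when $\sigma\ll n\varepsilon$, and in particular for exact gradients. For larger noise, the statistical terms dominate.

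In the blocking model, $k=n$ attains $\tau_*$ up to a constant for this family. The hard instance for $k=n$ has $f_1=\dots=f_n$.

### 6.4 Comparison of RIPEN and PAGE

With cancellation and identical distributions, the first $b$ workers to answer form a uniform sample, if ties are broken at random. One can run PAGE on these samples, with a poll taken with probability $p$. Its guarantee is of order $(1+\sqrt{(1-p)/(pb)})\,L\Delta/\varepsilon^2$ iterations. For the family above, an iteration takes time $\mu((b/n)^{1/\beta}+p)$, up to logarithms.

For $\beta=1$, tuning gives the optimal coefficient $\mu n^{-1/2}$. For $\beta=2$, the best $p$ gives $\mu(\sqrt{b/n}+(bn)^{-1/4})$, whose minimum over $b$ has order $\mu n^{-1/3}$. RIPEN achieves $\mu n^{-1/2}$. In the blocking model this adaptation is unavailable, since the late workers remain busy.

Three questions remain open: removing the factor $\log n$, adapting to unknown distributions, and handling heavy tails without cancellation.

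## A Auxiliary Facts

**Fact A.1** (normalized descent; cf. Cutkosky and Mehta, 2020). The step in Line 7 satisfies
$$f(x^{t+1})\le f(x^t)-\gamma\|\nabla f(x^t)\|+2\gamma\|g^t-\nabla f(x^t)\|+L\gamma^2/2 .$$
This follows from smoothness and the inequality $\langle w,g/\|g\|\rangle\ge\|w\|-2\|g-w\|$. The case $g^t=0$ is immediate.

**Fact A.2** (Arjevani et al., 2023, Lemmas 6 and 7, building on Carmon et al., 2020). There is a universal constant $C_0\ge1$ with the following property. For all $m,K\in\mathbb N$ and $p\in(0,1]$, there are a dimension $d$ and a random pair $(\Phi,\Gamma)$. Here $\Phi:\mathbb R^d\to\mathbb R$ is smooth, and $\Gamma(x;z)$ with $z\sim\mathrm{Bernoulli}(p)$ is unbiased for $\nabla\Phi(x)$. They satisfy:

1. Every realization obeys $\Phi(0)-\inf\Phi\le C_0m$ and
$$\mathrm E_z\|\Gamma(x;z)-\nabla\Phi(x)\|^2\le C_0^2\frac{1-p}p,\qquad \mathrm E_z\|\Gamma(x;z)-\Gamma(y;z)\|^2\le\frac{C_0^2}p\|x-y\|^2 .$$
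2. Let a randomized algorithm query $\Gamma$ at $K$ points per round, with one fresh $z$ per round. With probability at least $7/8$, every point it queries in the first $2m/p$ rounds satisfies $\|\nabla\Phi\|\ge1/2$.

This is their construction with chain length $4m+3$ and failure probability $1/8$.

## B Response Time Facts

**Lemma B.1.** *A poll, and the wait in Line 9, each take expected time at most $2\kappa h$.*

*Proof.* Let $Y_i$ be the time until worker $i$ is done, and let $w=\kappa t_1$. We claim that $\mathrm E[Y_i-y\mid Y_i>y]\le w$ for all integers $y\ge0$ with $\mathrm P(Y_i>y)>0$. Recall that $t_1\rho_i(t_1)\ge1$.

In the blocking model this gives $t_1\ge\mathrm E[X_i]$ for every $i$, so the claim follows from Assumption 5.4. In the cancellation model Line 9 takes no time, and a poll has $\mathrm E[Y_i]=1/\rho_i(t_1)\le t_1$. The current attempt ends within $c_i\le t_1$ ticks, after which the process restarts. The claim thus holds with $\kappa=2$.

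Let $\phi_i(y)=\mathrm E[(Y_i-y)_+]$. Then $\phi_i(0)\le w$ and $\phi_i(y)-\phi_i(y+1)=\mathrm P(Y_i>y)\ge\phi_i(y)/w$. Hence $\phi_i(y)\le we^{-y/w}$. With $y=\lceil w\ln n\rceil$,
$$\mathrm E[\max_iY_i]\le y+\sum_i\phi_i(y)\le w(2+\ln n)\le2Jw=2\kappa h.\qquad\square$$

A *chain* is a sequence of answered jobs in which each job is launched no earlier than the previous one is answered. Let $N_S(T)$ be the length of the longest chain completed by time $T$ by the workers in $S$.

**Lemma B.2.** *For every $k\in[n]$ there is a set $S$ of $k$ workers such that, for every algorithm, instance and integer $T\ge0$,*
$$\mathrm E[N_S(T)]\le3(T+\nu)/t_k .$$

*Proof.* If $t_k=1$, use $N_S(T)\le T$. Otherwise let $a=t_k-1$. By minimality of $t_k$, some $S$ of size $k$ has $\sum_{i\in S}\rho_i(a)<1/a\le2/t_k$.

A chain contains at most $T/t_k$ jobs of duration greater than $a$. Let $M_i$ count the jobs of worker $i$ that have duration at most $a$ and are answered by time $T$. It suffices to show that $\mathrm E[M_i]\le\rho_i(a)(T+\nu)$.

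*Blocking model.* Let $Q$ be the number of jobs that worker $i$ launches before time $T$. Their total duration is at most $T$ plus the remaining time of the job running at time $T$. Wald's identity and Assumption 5.4 give $\mathrm E[Q]\,\mathrm E[X_i]\le T+\nu$. Each launch is decided before its duration is drawn, so $\mathrm E[M_i]\le F_i(a)\,\mathrm E[Q]\le\rho_i(a)(T+\nu)$.

*Cancellation model.* Fix $l$, and condition on all randomness except the duration $X$ of the $l$-th job of worker $i$. This determines whether the job is launched before time $T$. It also determines the number $c$ of ticks until the job would be cancelled, or time $T$ reached, if it gave no answer.

Put $c'=\min\{c,a\}$. The job counts towards $M_i$ with probability $F_i(c')\le\rho_i(a)\,\mathrm E[\min\{X,c'\}]$. It occupies the worker for at least $\min\{X,c'\}$ ticks before time $T$. Summing over $l$ gives $\mathrm E[M_i]\le\rho_i(a)T$. $\square$

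## C Theorems with Proofs

### C.1 Case of RIPEN

Put $H:=J\bar a$. Since $\sqrt n\,\tau\le\bar a\le2\sqrt n\,\tau$ and $t_1\le\sqrt n\,\tau$, we have
$$h\le H\le2J\tau\sqrt n.\tag{2}$$

We first show that each level leaves out few workers.

**Lemma C.1.** *For every $j$, we have $n-|A_j|<n/4^j$. In particular, $A_{J-1}=[n]$.*

*Proof.* Let $k=\lceil n/4^j\rceil$, so that $k\le4^{J-1-j}$. A worker outside $A_j$ has $a_j\rho_i(a_j)<a_j^2/\bar a^2\le1/k$. If there were $k$ such workers, monotonicity of $a\mapsto a\rho_i(a)$ would give $t_k>a_j$. However, $t_k\le\tau\sqrt{n/k}\le a_j$. So there are at most $k-1<n/4^j$ of them. $\square$

Now fix a round. Draw the samples $\xi_i^s$ in advance for all pairs $(i,s)$, so that $D_i^s$ is defined whether or not a job is launched. Let $\mathcal G$ be generated by these samples and by everything that precedes the round.

Let $\omega_i$ be the *schedule* of worker $i$, that is, its launch coins and job durations in this round. Line 8 uses the iterates only as the content of a job. Hence $\mathcal G,\omega_1,\dots,\omega_n$ are independent.

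Let $\mathcal H_i^s\subseteq\sigma(\omega_i)$ record the launch tick, level and arrival tick of each hit of worker $i$ that has arrived by tick $s$. Define
$$\mathcal F_s:=\mathcal G\vee\mathcal H_1^s\vee\dots\vee\mathcal H_n^s .$$
This filtration has two properties.

- **(P1)** The points $x^0,\dots,x^{s+1}$ and the vectors $D_i^s$ are $\mathcal F_s$-measurable. This follows by induction from Lines 6 and 7.
- **(P2)** Given $\mathcal F_s$, the schedules are independent, and $\omega_i$ has its conditional law given $\mathcal H_i^s$. This follows from the independence above.

**Lemma C.2.** *We have $\sum_jp_{ij}\le1/8$. A worker that is idle at tick $0$ delivers no hit in the next $m\le H$ ticks with probability at least $3/4$. For all $s<h$,*
$$\mathrm P(i\text{ is idle at tick }s\mid\mathcal F_s)=\pi_i^s\ge1/2 .$$

*Proof.* For $i\in A_j$,
$$p_{ij}\,\mathrm E[\min\{X_i,c_{ij}\}]=\frac{q_j}{\rho_i(a_j)}\le\frac1{8J}.$$
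Durations are at least one, which gives the first claim.

By a union bound over launch ticks, the worker is busy at tick $m$ with probability at most
$$\sum_jp_{ij}\sum_{a\ge1}\mathrm P(\min\{X_i,c_{ij}\}>a)\le\frac18 .$$
It launches a hit before tick $m$ with probability at most $H\sum_jq_j\le H\cdot2\bar a/(8J\bar a^2)=1/4$. This gives the second claim, and $\pi_i(m)\ge1-\frac18-\frac14\ge\frac12$.

When a hit arrives at tick $u$, the worker is idle and its schedule starts afresh. If that hit is the latest one, all that $\mathcal H_i^s$ reveals about the fresh schedule is that no hit arrived in $(u,s]$. The same holds with $u=0$ if there was no hit. Together with (P2), this proves the identity. $\square$

The next lemma is the main step. In one round the iterates can travel a distance $\gamma h$, which may be of order $J\tau\gamma\sqrt n$. The estimation error does not contain this factor $\sqrt n$.

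**Lemma C.3.** *For every round $r$ and tick $t<h$,*
$$\mathrm E\|g^t-\nabla f(x^t)\|\le\mathrm E\|v^r-\nabla f(y^r)\|+16J\tau L\gamma .$$

*Proof.* Fix $t$, and define the deterministic set
$$I=\{(i,s):\ 0\le s\le t-\tau,\ i\in A_{j(t-s)}\}.$$
For $(i,s)\in I$, let $W_i^s=Z^s_{i,j(t-s)}/(q_{j(t-s)}\pi_i^s)$. This is a function of $\omega_i$ alone. Let $\bar D_i^s=\nabla f_i(x^{s+1})-\nabla f_i(x^s)$. Then
$$g^t-\nabla f(x^t)=\big(v^r-\nabla f(y^r)\big)+E_1+E_2-E_3,$$
where
$$E_1=\frac1n\sum_{(i,s)\in I}(W_i^s-1)D_i^s,\qquad E_2=\frac1n\sum_{(i,s)\in I}(D_i^s-\bar D_i^s),\qquad E_3=\frac1n\sum_{s<t,\ (i,s)\notin I}\bar D_i^s .$$
The samples of tick $s$ are independent of $(x^s,x^{s+1})$. Assumption 5.2 therefore gives
$$\frac1n\sum_i\mathrm E\|D_i^s\|^2\le L^2\gamma^2.\tag{3}$$

*Timing noise $E_1$.* By Lemma C.2,
$$\mathrm E[W_i^s\mid\mathcal F_s]=1,\qquad 0\le W_i^s\le2/q_{j(t-s)} .$$
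Expand $\|E_1\|^2$, and consider pairs $(i,s),(i',s')\in I$ with $s\le s'$. By (P1), $\langle D_i^s,D_{i'}^{s'}\rangle$ is $\mathcal F_{s'}$-measurable. It remains to bound
$$\chi:=\mathrm E\big[(W_i^s-1)(W_{i'}^{s'}-1)\mid\mathcal F_{s'}\big]=\mathrm E\big[W_i^s(W_{i'}^{s'}-1)\mid\mathcal F_{s'}\big].$$

If $i\ne i'$, then $\chi=0$ by (P2). If $i=i'$ and $s=s'$, then $0\le\chi\le2/q_{j(t-s)}$.

Suppose that $i=i'$ and $s<s'$. Write $W_i^s=W'+W''$, where $W'$ equals $W_i^s$ if the hit has arrived by tick $s'$, and is zero otherwise. The variable $W'$ is $\mathcal F_{s'}$-measurable, so it contributes nothing. If $W''\ne0$, the worker is busy at tick $s'$, and so $W_i^{s'}=0$. Hence
$$\chi=-\mathrm E[W''\mid\mathcal F_{s'}].$$
Let $u$ be the arrival tick of the latest hit of worker $i$ up to tick $s'$, or $0$ if there is none. If $u>s$, then $W''=0$. If $u\le s$, the schedule after $u$ is a fresh one, conditioned on an event of probability at least $3/4$ by Lemma C.2. The conditional probability that $W''\ne0$ is then at most $\frac43q_{j(t-s)}$. In both cases $|\chi|\le8/3<3$.

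Using $2|\langle w,w'\rangle|\le\|w\|^2+\|w'\|^2$ and (3), we obtain
$$\mathrm E\|E_1\|^2\le\frac{L^2\gamma^2}n\sum_{a=\tau}^{t}\Big(\frac2{q_{j(a)}}+3H\Big).$$
A level $j<J-1$ covers at most $a_j$ ages, and so contributes at most $2a_j/q_j=16J\bar a^2$ to $\sum_a 2/q_{j(a)}$. The top level contributes at most $2H/q_{J-1}=16H^2$. The whole sum is therefore at most $35H^2$. By (2), $\mathrm E\|E_1\|\le12J\tau L\gamma$.

*Sampling noise $E_2$.* Condition on the earlier rounds, all schedules, and the samples of ticks before $s$. The vectors $D_i^s-\bar D_i^s$, $i\in[n]$, are then independent and centered. So all terms of $E_2$ are orthogonal in $L_2$, and $\mathrm E\|E_2\|^2\le hL^2\gamma^2/n$. By (2), $\mathrm E\|E_2\|\le2J\tau L\gamma$.

*Bias $E_3$.* Each age below $\tau$ contributes at most $L\gamma$, since $f$ is $L$-smooth. For an age of level $j$, the Cauchy–Schwarz inequality and Lemma C.1 give
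$$\Big\|\frac1n\sum_{i\notin A_j}\bar D_i^s\Big\|\le\sqrt{\frac{n-|A_j|}n}\,L\gamma\le2^{-j}L\gamma .$$
Each level $j<J-1$ thus contributes at most $a_j2^{-j}L\gamma=\tau L\gamma$. The top level contributes nothing. Hence $\|E_3\|\le J\tau L\gamma$.

Adding the three bounds completes the proof. $\square$

**Lemma C.4.** *For every $r$,*
$$\mathrm E\|v^r-\nabla f(y^r)\|^2\le V:=\frac{2\sigma^2}{nB}+\frac{2BL^2\gamma^2h^2}n .$$

*Proof.* Let $e^r=v^r-\nabla f(y^r)$. Initially $\mathrm E\|e^0\|^2\le\sigma^2/(nB)\le V$. By Line 10, $e^{r+1}-(1-\frac1B)e^r$ is the average over $i$ of the centered versions of
$$\tfrac1BG_i(y^{r+1};\xi_i)+\big(1-\tfrac1B\big)\big(G_i(y^{r+1};\xi_i)-G_i(y^r;\xi_i)\big).$$
These vectors are independent given the past, and $\|y^{r+1}-y^r\|\le\gamma h$. Assumptions 5.2 and 5.3 give
$$\mathrm E\|e^{r+1}\|^2\le\Big(1-\frac1B\Big)\mathrm E\|e^r\|^2+\frac{2\sigma^2}{nB^2}+\frac{2L^2\gamma^2h^2}n=\Big(1-\frac1B\Big)\mathrm E\|e^r\|^2+\frac VB .$$
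The claim follows by induction. $\square$

**Proof of Theorem 6.1.** By Lemmas C.3 and C.4 and the choice of $B$ and $\gamma$, every tick satisfies
$$\mathrm E\|g^t-\nabla f(x^t)\|\le\frac\varepsilon8+L\gamma J\big(t_1\sqrt{2B/n}+16\tau\big)=\frac\varepsilon4 .$$
Summing Fact A.1 over all $Rh$ steps yields
$$\mathrm E\|\nabla f(\widehat x)\|\le\frac\Delta{\gamma Rh}+\frac\varepsilon2+\frac{L\gamma}2\le\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon{256}\le\varepsilon .$$

By Lemma B.1, the initialization takes expected time at most $2\kappa hB$. A round takes at most $h+4\kappa h\le5\kappa h$. The total is at most
$$2\kappa hB+5\kappa\Big(h+\frac{4\Delta}{\gamma\varepsilon}\Big)=\mathcal O\Big(\kappa J\Big[t_1B+\frac{L\Delta}{\varepsilon^2}\Big(\tau+t_1\sqrt{B/n}\Big)\Big]\Big).$$
Finally, $\tau\le2\tau_*$, $t_1/\sqrt n\le\tau_*$ and $B\le1+128\sigma^2/(n\varepsilon^2)$. The bracket is therefore $\mathcal O(T_*)$. $\square$

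### C.2 Case of Arbitrary Algorithms

We place the hard function on slow workers, as in Tyurin and Richtárik (2023), and bound the depth of the computation, as in Woodworth et al. (2018).

**Proof of Theorem 6.2.** Assume $\bar T<\infty$, and put
$$T=\lfloor4\bar T\rfloor,\qquad U=4\bar T+\nu,\qquad \frac1{p_0}=1+\frac{\sigma^2}{64C_0^2n\varepsilon^2}.$$
By Markov's inequality, the algorithm stops by time $T$ with probability at least $3/4$.

*Step 1: a hidden sign.* Let $S=\{i_0\}$ be the set from Lemma B.2 with $k=1$. Take $d=1$, a uniform sign $\zeta$, and $z\sim\mathrm{Bernoulli}(p_0)$. Define
$$G_{i_0}(x;z)=Lx-4n\varepsilon\zeta z/p_0,\qquad G_i(x;z)=Lx\quad(i\ne i_0).$$
Then $f(x)=Lx^2/2-4\varepsilon\zeta x$. The initial gap is $8\varepsilon^2/L\le\Delta$, and the average variance is $16n\varepsilon^2(1-p_0)/p_0\le\sigma^2$. So Assumptions 5.1–5.3 hold.

Let $\mathcal E$ be the event that the algorithm stops by time $T$ without an answer from $i_0$ that has $z=1$. Worker $i_0$ gives $N_S(T)$ answers, so $\mathrm P(\mathcal E)\ge3/4-p_0\mathrm E[N_S(T)]$.

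Couple the runs for $\zeta=\pm1$ by using the same durations, samples and internal randomness. On $\mathcal E$ they coincide, and the average of $|f'(\widehat x)|$ over the two signs is at least $4\varepsilon$. Hence $\mathrm P(\mathcal E)\le1/4$, and Lemma B.2 gives
$$t_1/p_0\le6U.\tag{4}$$

*Step 2: a hard function on $k$ workers.* Let either $p=1$ and $k\in[n]$, or $p=p_0$ and $k=1$. Take $S$ from Lemma B.2, and put
$$\lambda=\frac{8C_0\varepsilon}L\sqrt{\frac n{kp}},\qquad u=\frac{L\Delta}{64C_0^2\varepsilon^2}\sqrt{\frac{kp}n},\qquad m=\lfloor u\rfloor .$$
We claim that
$$m\,t_k/p\le24U.\tag{5}$$
This is trivial for $m=0$. Otherwise take $(\Phi,\Gamma)$ from Fact A.2 with $K=2n(T+1)$, and let $f(x)=8\varepsilon\lambda\Phi(x/\lambda)$. For $i\in S$, set
$$f_i=\frac nkf,\qquad G_i(x;z)=\frac{8n\varepsilon}k\,\Gamma(x/\lambda;z).$$
For $i\notin S$, set $f_i=0$ and $G_i=0$.

The initial gap is at most $8\varepsilon\lambda C_0m\le\Delta$. The constant in Assumption 5.2 is at most $8\varepsilon C_0\sqrt{n/(kp)}/\lambda=L$. The average variance is at most $64C_0^2\varepsilon^2(n/k)(1-p)/p\le\sigma^2$. So the instance is admissible.

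Define the *depth* of a job on $S$ as one plus the largest depth of an answer from $S$ received up to its launch, where an empty maximum is zero. Every answer received by time $T$ has depth at most $N_S(T)$.

We simulate the run up to time $T$ in the model of Fact A.2, drawing the durations ourselves. When the first answer of depth $l$ is due, all jobs of depth $l$ have already been launched, because later jobs are deeper. At that moment we submit all their points, divided by $\lambda$, as round $l$. There are at most $K$ such points.

This simulation is exact. If $p=1$, the oracle is deterministic. If $k=1$, at most one job of each depth is answered, so every answer uses a fresh sample. If the algorithm stops by time $T$, we submit $\widehat x/\lambda$ in one more round.

Suppose that $\mathrm E[N_S(T)]\le m/(8p)$. With probability at least $1-\frac14-\frac18-\frac18=\frac12$, three events then hold together: the algorithm stops by time $T$, we have $N_S(T)\le m/p$, and the conclusion of Fact A.2 holds.

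In that case the output is submitted by round $m/p+1\le2m/p$, so $\|\nabla f(\widehat x)\|\ge4\varepsilon$. Thus $\mathrm E\|\nabla f(\widehat x)\|\ge2\varepsilon$ for some realization of the instance, a contradiction. Therefore $\mathrm E[N_S(T)]>m/(8p)$, and Lemma B.2 gives (5).

*Step 3: combining the bounds.* Since $t_k/p\le t_1/p_0$, inequalities (4) and (5) give
$$u\,t_k/p\le(m+1)\,t_k/p\le30U .$$
With $p=1$ and the maximizing $k$, this yields $\tau_*L\Delta/\varepsilon^2=\mathcal O(U)$. With $p=p_0$ and $k=1$, the bound $p_0^{-1/2}\ge\sigma/(8C_0\sqrt n\,\varepsilon)$ yields $t_1L\Delta\sigma/(n\varepsilon^3)=\mathcal O(U)$. Inequality (4) covers the remaining terms of (1). Hence $T_*=\mathcal O(4\bar T+\nu)$, which proves the theorem. $\square$

### C.3 Case of Weibull Times

**Proof of Corollary 6.4.** Since $(y+z)^\beta\ge y^\beta+z^\beta$, we have $\mathrm P(X_i>y+z\mid X_i>y)\le\mathrm P(X_i>z)$. So $\kappa=1$ is admissible in the blocking model.

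Up to constants depending on $\beta$,
$$F_i(a)\asymp\min\{1,(a/\mu)^\beta\},\qquad \mathrm E[X_i]\asymp\mu,\qquad \mathrm E[\min\{X_i,c\}]\asymp\min\{c,\mu\}.$$
Let $\theta=\beta+1$ in the blocking model and $\theta=\beta$ in the cancellation model. Then $a\rho_i(a)\asymp(a/\mu)^\theta$ for $a\le\mu$, and $a\rho_i(a)\asymp a/\mu$ for $a\ge\mu$.

It follows that $t_k\asymp\mu k^{-1/\theta}$. Rounding affects only constants, because $\mu\ge n$. Therefore $t_1\asymp\mu$ and
$$\tau_*\asymp\frac{\mu}{\sqrt n}\max_{k\in[n]}k^{1/2-1/\theta}=\mu\,n^{-1/\max\{\theta,2\}} .$$
Substituting into (1) finishes the proof. $\square$
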